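# Equivalence of Models for Polynomial Learnability by a Single Simulation

Claude

*Autonomous unpublished manuscript*

In this paper we give a short proof of the theorem of Haussler, Kearns, Littlestone, and Warmuth (1991) that forty-two versions of Valiant's model define the same notion of polynomial learnability. One deterministic simulation converts between oracles, removes coin flips, raises the confidence, and dispenses with a bound on the size of the target. It accepts a hypothesis only if that hypothesis makes no mistake on a block of examples. The analysis uses independence, the union bound, and one symmetry argument, and needs no Chernoff bound or other outside result.

## 1. INTRODUCTION

A definition of polynomial learnability in the sense of Valiant (1984) involves several choices. The examples may arrive in a batch, from one oracle, or from separate positive and negative oracles. The learner may or may not flip coins, know the size of its target, or be certain to halt. Its probability of failure may be a constant or a parameter. Haussler, Kearns, Littlestone, and Warmuth (1991, Theorem 3.1), henceforth HKLW, proved that under mild assumptions these choices do not change what can be learned.

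Their proof alters one choice at a time. Eight lemmas establish a graph of implications, which is then checked to be strongly connected. Four of the lemmas come in both a one-oracle and a two-oracle version, and four rely on Chernoff bounds. The later accounts known to us, such as Kearns and Vazirani (1994), treat individual equivalences by similar methods. We know of no other proof of the whole theorem.

We replace the graph by one construction, which rests on two observations.

The first is that *whatever a learner may request is supplied by a block of examples that refutes a trivial hypothesis*. From the beginning of a block we guess that the target is empty, is the whole domain, or is a single point. If the block agrees with the guess, the guess can safely be output. If it does not, the block contains a positive example, a negative example, and an exactly fair coin flip. Thus there are no waiting times to estimate, and no cases according to whether some label is rare or some point is heavy.

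The second is that *errors need never be estimated*. A learner run with accuracy $1/(4k)$ produces, with constant probability, a hypothesis that is correct on all of $k$ further examples. Its output can therefore be given the same test as the trivial guesses, and one union bound covers every hypothesis that we might accept. The same number $k$ serves as the block length, the size bound, and the number of repetitions.

Several ingredients come from earlier work. From HKLW we take the mixing and clocking in Lemma 3.1, the three trivial hypotheses, the use of examples as a source of randomness, and the choice of a single parameter from the sample size. The test that either accepts a hypothesis or finds a counterexample is Angluin's (1987). Trying larger and larger size bounds, with summable probabilities of failure, appears in Linial *et al.* (1988), Benedek and Itai (1988), and HKLW. Our coin is a variation on the method of Dijkstra (1990), who extended the trick of von Neumann (1951) by rotating a nonconstant sequence of prime length. The contribution here is the simulation that combines these ideas and makes the separate reductions unnecessary.

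We prove the theorem in its full generality, but make no attempt to keep the polynomials small. HKLW also note that some individual implications hold for fixed distributions or under weaker regularity assumptions. Those refinements are not part of the theorem and are not treated here. Section 2 gives the definitions, and Section 3 gives the entire proof.

## 2. THE MODELS OF LEARNABILITY

### 2.1. Domains, Concepts, and Hypotheses

DEFINITION 2.1. For each $n\ge1$ there is a domain $X_n$, whose points are tuples with encodings of length between $n$ and a polynomial in $n$. The index $n$ can be read efficiently from any point. Real coordinates may be charged at either uniform or logarithmic cost.

A *concept class* $\mathbf C$ specifies for each $n$ a family $C_n$ of subsets of $X_n$, strings representing these sets, and a positive integer size for each set. We write $C_{n,s}$ for the members of $C_n$ of size at most $s$. An *example* of a target $c\in C_n$ is a point of $X_n$, labeled positive if it lies in $c$ and negative otherwise. Hypotheses come from a second concept class $\mathbf H$, with families $H_n$. A hypothesis is *consistent* with some examples if it gives all of them their correct labels.

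DEFINITION 2.2. The pair $(\mathbf C,\mathbf H)$ belongs to $\mathbf{regular}_2$ if

(a) membership of a point in a hypothesis can be decided in polynomial time from their representations, and

(b) each $H_n$ contains $\emptyset$, $X_n$, and $\{x\}$ for every $x\in X_n$.

Over real domains we also retain the measurability assumptions of HKLW. They are needed here only so that the probabilities below are defined.

We read these definitions as HKLW do. The hypotheses in (b) can be written down in polynomial time, and points can be compared lexicographically in polynomial time (as in their Lemmas 3.3 and 3.5). Any output of a learner represents a member of $H_n$, even on a run for which no accuracy is promised (as in their Lemmas 3.8 and 3.10).

### 2.2. The Three Models and Their Variations

Each requirement below must hold for all $0<\varepsilon,\delta<1$, all $n,s\ge1$, all $c\in C_{n,s}$, and all distributions. Examples are drawn independently.

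**Model 1. The Functional Model.** Examples follow a distribution $D$ on $X_n$, and the *error* of $h$ is $D(h\,\triangle\,c)$. The learner receives only a sequence of examples, and its time is polynomial in the length of this input. Whenever the number of examples is at least a certain polynomial in $1/\varepsilon,1/\delta,n,s$, its output has error at most $\varepsilon$ with probability at least $1-\delta$.

**Model 2. The One-Oracle Model.** The learner receives $\varepsilon,\delta,n,s$ and obtains examples distributed according to $D$ from an oracle *EX*. It always halts in time polynomial in $1/\varepsilon,1/\delta,n,s$. Its output has error at most $\varepsilon$ with probability at least $1-\delta$.

**Model 3. The Two-Oracle Model.** This is Model 2 with *EX* replaced by oracles *POS* and *NEG*, which sample distributions $D^+$ on $c$ and $D^-$ on $X_n-c$. (These exist only if both sets are nonempty.) The *error* of $h$ is now the larger of
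$$e^+(h)=D^+(c-h)\qquad\text{and}\qquad e^-(h)=D^-(h-c).$$

Four parameters describe the variations.

(1) $p_1\in\{\log 1/\delta,\ 1/\delta,\ \textit{fixed }\delta\}$. The bounds are polynomial in $\log(1/\delta)$, or they are polynomial in $1/\delta$, or the requirement is imposed only for one constant $\delta=\delta_0\in(0,1)$.

(2) $p_2\in\{\textit{rand},\ \textit{det}\}$. The learner may flip a fair coin at unit cost, or it is deterministic.

(3) $p_3\in\{\textit{s-known},\ \textit{s-unknown}\}$. An oracle learner is or is not given $s$.

(4) $p_4\in\{\textit{always-halts},\ \textit{usually-halts}\}$. The first value is the requirement stated above. The second asks only that, with probability at least $1-\delta$, the oracle learner both halts within its polynomial bound and has error at most $\varepsilon$.

The sets of pairs $(\mathbf C,\mathbf H)$ that have a learner of the indicated kind are written $\textbf{functional}(p_1,p_2)$, $\textbf{one-oracle}(p_1,p_2,p_3,p_4)$, and $\textbf{two-oracle}(p_1,p_2,p_3,p_4)$.

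## 3. EQUIVALENCE OF THE MODELS

THEOREM 3.1 (HKLW). *Consider the sets*
$$\textbf{functional}(p_1,p_2),\qquad \textbf{one-oracle}(p_1,p_2,p_3,p_4),\qquad \textbf{two-oracle}(p_1,p_2,p_3,p_4)$$
*for all values of the parameters, excluding only the combination of s-unknown with always-halts. A pair in $\mathbf{regular}_2$ that lies in one of these sets lies in every one.*

*Proof.* Requirements only become weaker when *det* is changed to *rand*, when *always-halts* is changed to *usually-halts*, or when $\log1/\delta$ is changed to another value of $p_1$. It is therefore enough to start from a learner of any kind and construct deterministic learners, with bounds polynomial in $\log(1/\delta)$, of the following kinds:

(i) *s-known* and *always-halts*, in each oracle model;

(ii) *s-unknown* and *usually-halts*, in each oracle model;

(iii) functional.

Lemma 3.1 puts the given learner into a standard form. Lemmas 3.2 and 3.3 simulate that form deterministically, and Lemma 3.4 obtains (i)–(iii) by repeating the simulation. ∎

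For the rest of the section, fix a pair in $\mathbf{regular}_2$ that lies in one of the sets.

LEMMA 3.1. *There are a constant $0<\gamma<1$, an integer $a\ge1$, and a randomized two-oracle algorithm $A(n,k)$, defined for $k\ge2$, with these properties.*

(1) *For every target, $A$ outputs a hypothesis $h\in H_n$ within $t=(nk)^a$ steps.*

(2) *If the target has size at most $k$, then $e^+(h)+e^-(h)\le 1/(2k)$ with probability at least $\gamma$.*

*Proof.* Run the given learner with $\varepsilon=1/(4k)$, $s=k$, and $\delta=\delta_0$, passing it whichever of these it takes as input. If its confidence is not fixed, let $\delta_0=1/2$. Put $\gamma=1-\delta_0$.

A two-oracle learner uses *POS* and *NEG* directly. For the other learners, produce each example by flipping a coin to choose between *POS* and *NEG*, and give a functional learner as many examples as its polynomial bound prescribes. These examples follow $(D^++D^-)/2$, under which the error of $h$ is $(e^+(h)+e^-(h))/2$. In every case, then, error at most $\varepsilon$ implies $e^+(h)+e^-(h)\le1/(2k)$.

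If the learner exceeds its polynomial time bound for these parameters, stop it and output $\emptyset$. This preserves the guarantee (2) and makes the time polynomial in $n$ and $k$ for every target. Since $nk\ge2$, that polynomial is at most $(nk)^a$ for some $a$. ∎

The next definition lets us simulate $A$ in all three models at once. From now on $k\ge2$ is a power of two.

DEFINITION 3.1. A *draw* is one example in Models 1 and 2. In Model 3 it is a pair of examples, one from *POS* and one from *NEG*. A *block* is a sequence $B=(z_0,\dots,z_{k-1})$ of $k$ independent draws. Its *guess* is
$$g(B)=\begin{cases}X_n&\text{if }z_0\text{ is a single positive example},\\ \emptyset&\text{if }z_0\text{ is a single negative example},\\ \{x\}&\text{if }z_0\text{ is a pair with positive point }x.\end{cases}$$

The guess depends only on $z_0$ and is consistent with $z_0$. Hence it is consistent with $B$ if $B$ is *constant*, that is, if all its draws are equal. It is also consistent with $B$ if all labels in $B$ are equal, which can happen only in Models 1 and 2. In other words,

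> $(*)$ a block inconsistent with its guess is nonconstant and contains examples of both labels.

Such a block also provides a coin flip.

LEMMA 3.2. *There is a polynomial-time function $\mathrm{bit}$ from nonconstant blocks to $\{0,1\}$ whose two values are equally probable, whatever the distribution of a draw.*

*Proof.* Let $\rho(z_0,\dots,z_{k-1})=(z_1,\dots,z_{k-1},z_0)$. Choose $j\in\mathbf Z/k\mathbf Z$ so that $\rho^jB$ is lexicographically least, and let $\mathrm{bit}(B)$ be the parity of $j$. Two choices of $j$ differ by some $d$ with $\rho^dB=B$. An odd $d$ generates $\mathbf Z/k\mathbf Z$ and would force $B$ to be constant, so the parity is well defined. The map $\rho$ preserves the distribution of $B$, preserves nonconstancy, and reverses $\mathrm{bit}(B)$. ∎

ALGORITHM TRIAL$(n,k)$. Draw blocks $B_1,\dots,B_{t+1}$, where $t=(nk)^a$.

1. If $g(B_i)$ is consistent with $B_i$ for some $i\le t$, return the first such guess and stop.
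2. Otherwise run $A(n,k)$ to obtain $h$. If its $i$th request is for a positive example, a negative example, or a coin flip, answer with the first positive example of $B_i$, the first negative example of $B_i$, or $\mathrm{bit}(B_i)$, respectively.
3. Return $h$ if it is consistent with $B_{t+1}$. Otherwise return nothing.

Since $A$ makes at most $t$ requests, $(*)$ shows that step 2 can always be carried out. The algorithm flips no coins of its own, and its time is always polynomial in $n$ and $k$.

LEMMA 3.3. *In each of the three models, TRIAL$(n,k)$ has these properties.*

(1) *For every target and every $0<\varepsilon<1$, it returns a hypothesis of error greater than $\varepsilon$ with probability at most $(t+1)e^{-\varepsilon k/2}$.*

(2) *If the target has size at most $k$, it returns some hypothesis with probability at least $\gamma/2$.*

*Proof.* (1) A hypothesis of error greater than $\varepsilon$ is consistent with an independent draw with probability at most $1-\varepsilon$. At most $t+1$ hypotheses are tested, each against at least $k-1$ draws that are independent of it. The probability in question is thus at most $(t+1)(1-\varepsilon)^{k-1}\le(t+1)e^{-\varepsilon k/2}$.

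(2) In Models 1 and 2, if $D(c)$ is $0$ or $1$, then step 1 returns a hypothesis with probability one. Otherwise define $D^+$ and $D^-$ in those models by conditioning $D$ on $c$ and on its complement. In all three models, a hypothesis $h$ is then inconsistent with an independent draw with probability at most $e^+(h)+e^-(h)$.

Consider an ideal trial on the same blocks, in which step 1 is skipped. Whenever $B_i$ cannot supply the item requested, the ideal trial substitutes an independent sample from $D^+$, from $D^-$, or from a fair coin, as appropriate.

The kind of the $i$th request is determined by the earlier answers, and $B_i$ is independent of those answers. Given the labels in $B_i$, its first positive and first negative examples, when they exist, have distributions $D^+$ and $D^-$. Given that $B_i$ is nonconstant, its bit is fair by Lemma 3.2. So each answer has exactly the correct distribution given all earlier ones, and the ideal trial contains a true run of $A$.

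With probability at least $\gamma$ this run gives $e^+(h)+e^-(h)\le1/(2k)$. Such an $h$ is inconsistent with the independent block $B_{t+1}$ with probability at most $k\cdot 1/(2k)=1/2$. Hence the ideal trial returns a hypothesis with probability at least $\gamma/2$.

Whenever it does, so does the real trial. Either the real trial returns a guess in step 1, or by $(*)$ no substitution is needed and the two trials coincide. ∎

LEMMA 3.4. *There are deterministic learners of kinds* (i), (ii), *and* (iii) *whose bounds are polynomial in $1/\varepsilon$, $\log(1/\delta)$, $n$, and $s$.*

*Proof.* Let *round $k$* run TRIAL$(n,k)$ on fresh draws $k$ times and return the first hypothesis obtained, if there is one. It uses $N(n,k)=k^2(t+1)$ draws and time polynomial in $n$ and $k$.

Fix an integer $b\ge16(a+3)^2/\gamma$. Let $K$ be the least power of two with
$$K\ \ge\ b\,\lceil1/\varepsilon\rceil^2\,\bigl(n+\lceil\log_2(2/\delta)\rceil\bigr),$$
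and let $K'$ be the least power of two with $K'\ge\max(K,s)$. Then $K$ does not depend on $s$, and $K'$ is bounded by a polynomial in $1/\varepsilon,\log(1/\delta),n,s$. For $k\ge K$, using $\ln x\le\sqrt x$, we have
$$k^2(t+1)\le(nk)^{a+3}\le e^{(a+3)\sqrt{nk}}\le e^{\varepsilon k/4},\qquad e^{-\varepsilon k/4}\le\frac\delta2,\qquad e^{-\gamma k/2}\le\frac\delta2 .$$
Lemma 3.3 therefore gives, for targets in $C_{n,s}$,
$$\Pr[\text{round }k\text{ returns a hypothesis of error}>\varepsilon]\le k(t+1)e^{-\varepsilon k/2}\le\frac{\delta}{2k}\qquad(k\ge K),\tag{3.1}$$
$$\Pr[\text{round }k\text{ returns nothing}]\le\Bigl(1-\frac\gamma2\Bigr)^k\le\frac\delta2\qquad(k\ge K').\tag{3.2}$$
In particular, any one round $k\ge K'$ returns a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. The three learners differ only in how they choose $k$.

(i) Run round $K'$, and output $\emptyset$ if it returns nothing.

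(ii) Run rounds $K,2K,4K,\dots$ until one returns a hypothesis. By (3.1), the probability of an output with error greater than $\varepsilon$ is at most $\sum_{j\ge0}\delta/(2^{j+1}K)\le\delta/2$. By (3.2), the probability of going beyond round $K'$ is at most $\delta/2$. The rounds up to $K'$ take total time polynomial in $n$ and $K'$.

(iii) Given $m$ examples, read $n$ from the first, and use them as the draws of round $k$, where $k\ge2$ is the largest power of two with $N(n,k)\le m$. Output $\emptyset$ if there is no such $k$ or if the round returns nothing. (On the empty sample, output any fixed hypothesis.) Since $k\le m$, the time is polynomial in the length of the input. Every sample size $m\ge N(n,K')$ gives $k\ge K'$, so $N(n,K')$ examples suffice. ∎
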